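\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\tw}{\tilde{\boldsymbol{w}}}
\newcommand{\wOpt}{\vw_{\rm opt}}
\newcommand{\Ul}{\mathcal{U}_t^l}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}

\title{A Short Convergence Proof for Straggler-Aware Layer-Wise Federated Learning via Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Straggler-aware layer-wise federated learning (SALF) meets tight deadlines by averaging each layer of a neural network over the users that reached it during backpropagation. Lang, Cohen, and Shlezinger proved an $\mathcal{O}(1/t)$ convergence bound for it. Their proof conditions on the number of contributors to each layer, invokes two results on sampling without replacement, and then reuses an earlier analysis of federated averaging. In this work, we give a short proof that needs none of these steps and relies on no external convergence result. The only property of the stragglers that we compute is the mean of a user's aggregation weight, and it follows from symmetry. This one identity shows that SALF is a stochastic gradient method with a bounded second moment, and the classical induction finishes the proof. We recover the original bound with its learning rate and constants, under weaker assumptions. For a network with $L$ layers, the argument also lowers the noise term of the bound by a factor of at least $12L$.
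\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{F}{ederated} learning (FL) trains a shared model on data that remain on edge devices~\cite{mcmahan}. In its synchronous form, a round ends only when the slowest device reports. A deadline removes this wait, but the work of the devices that miss it, known as \emph{stragglers}, is usually lost. Lang, Cohen, and Shlezinger~\cite{salf} observed that an interrupted backpropagation pass still yields gradients for the last layers of a network. Their algorithm, \emph{straggler-aware layer-wise federated learning} (SALF), averages each layer over its own random, possibly empty, set of contributors.

The main theorem of~\cite{salf} bounds the expected optimality gap of SALF at round $t$ by an explicit $\mathcal{O}(1/t)$ expression. Its proof compares a SALF step with a step of federated averaging (FedAvg), using three lemmas. The first shows that the number of contributors to a layer is binomial. The other two condition on this number and obtain the mean and a variance bound from the sampling results of Li \emph{et al.}~\cite[Lems.~4--5]{li}. These estimates are then inserted into the derivation of~\cite[Thm.~3]{li}. The later extension to adaptive deadlines~\cite{adel} is built on the same kind of comparison with FedAvg. Recent analyses of related schemes concern other settings, such as fixed parameter masks~\cite{fedplt} or a fixed number of sampled users~\cite{wang}. We know of no earlier proof of the SALF theorem that is simpler than the original one.

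In this work, we prove the theorem directly. Instead of the variance of the update about FedAvg, we bound the \emph{second moment} of the update direction. By convexity, this moment is at most an expression that is linear in the aggregation weights. Only the means of the weights are then needed, and symmetry gives them without any calculation of their distribution.

The tools we use are standard. Describing participation by random aggregation weights is the viewpoint of Fraboni \emph{et al.}~\cite{fraboni}. Averaging the received entries of a coordinate and rescaling for unbiasedness is also the form of the Rand-$k$-Spatial(Max) estimator of Jhunjhunwala \emph{et al.}~\cite{spatial}, whose error is computed there through binomial sums. Our final recursion is the classical one for stochastic gradient descent (SGD), as in Nemirovski \emph{et al.}~\cite{nemirovski} and Rakhlin \emph{et al.}~\cite{rakhlin}, and we prove it in full. Our contribution is the short reduction of SALF to that recursion, along with the sharper bound it yields.

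Section~\ref{sec:model} recalls the learning problem and the SALF update. Section~\ref{sec:method} states the results and compares the two proofs, and Section~\ref{sec:conclusions} concludes. The proofs appear in the Appendix.

Vectors are set in boldface, $\|\cdot\|$ is the Euclidean norm, and $|\cdot|$ is the size of a set. We write $\E$ for expectation over all randomness, and $\E_d$ for expectation over the backpropagation depths of the current round, with the current model and data samples held fixed.

\section{System Model}\label{sec:model}
We work in the setting of~\cite{salf}. Subsection~\ref{subsec:fl} describes the learning task, and Subsection~\ref{subsec:salf} describes how stragglers are handled.

\subsection{Federated Learning}\label{subsec:fl}
Each of $U$ users holds a dataset with empirical risk $F_u:\R^m\to\R$. The server seeks the minimizer $\wOpt$ of
\begin{equation*}
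F(\vw)\triangleq\frac1U\sum_{u=1}^U F_u(\vw).
\end{equation*}
The coordinates are partitioned into $L$ layers, and $\vw^l$ is the part of $\vw$ in layer $l$, so that $\|\vw\|^2=\sum_{l=1}^L\|\vw^l\|^2$.

Training starts from $\tw_1=\vw_1$. In round $t\ge1$, user $u$ receives the global model $\tw_t$ and draws a fresh uniform sample $i_t^u$ from its dataset. With learning rate $\eta_t$, its stochastic gradient and local model are
\begin{equation}\label{eq:local}
\vg_{u,t}\triangleq\nabla F_u(\tw_t;i_t^u),\qquad
\vw_{u,t}\triangleq\tw_t-\eta_t\vg_{u,t}.
\end{equation}
Both are defined whether or not the user finishes computing them. Uniform sampling gives $\E[\vg_{u,t}\mid\tw_t]=\nabla F_u(\tw_t)$.

\subsection{Layer-Wise Aggregation}\label{subsec:salf}
By the deadline, user $u$ has computed layers $d_t^u,\dots,L$ of its gradient. The depth $d_t^u$ lies in $\{1,\dots,L+1\}$, where $L+1$ means that no layer is ready. The contributors to layer $l$ thus form the set $\Ul\triangleq\{u:d_t^u\le l\}$. If this set is empty, SALF keeps $\tw_{t+1}^l=\tw_t^l$. Otherwise, it sets
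\begin{equation}\label{eq:salf}
\tw_{t+1}^l=\frac{1}{1-p_l}\Bigg(\frac{1}{|\Ul|}\sum_{u\in\Ul}\vw_{u,t}^l-p_l\tw_t^l\Bigg),
\end{equation}
where
\begin{equation}\label{eq:p}
p_l\triangleq\Big(1-\frac{l}{L+1}\Big)^U\le p_1<1.
\end{equation}

\section{SALF as Stochastic Gradient Descent}\label{sec:method}
We rewrite the update as a gradient step in Subsection~\ref{subsec:step}, and derive the convergence bound from this form in Subsection~\ref{subsec:analysis}. Subsection~\ref{subsec:discussion} discusses the proof and its assumptions.

\subsection{SALF Update Direction}\label{subsec:step}
Let $a_{u,t}^l\triangleq1/|\Ul|$ if $u\in\Ul$, and $a_{u,t}^l\triangleq0$ otherwise. Substituting \eqref{eq:local} into \eqref{eq:salf} gives
\begin{equation}\label{eq:sgd}
\tw_{t+1}=\tw_t-\eta_t\vg_t,\qquad
\vg_t^l\triangleq\frac{1}{1-p_l}\sum_{u=1}^U a_{u,t}^l\,\vg_{u,t}^l.
\end{equation}
This also covers a layer with no contributors, since all of its weights are then zero.

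\subsection{Analysis}\label{subsec:analysis}
\subsubsection{Analysis Assumptions}
The hypotheses of~\cite[Thm.~III.1]{salf} are the following.
\begin{enumerate}[label={\em AS\arabic*},leftmargin=*]
\item\label{as:convex} There are $0<\rho_c\le\rho_s$ such that, for all $u$ and $\vx,\vy\in\R^m$,
\begin{align*}
\tfrac{\rho_c}{2}\|\vx-\vy\|^2
&\le F_u(\vx)-F_u(\vy)-(\vx-\vy)^T\nabla F_u(\vy)\\
&\le\tfrac{\rho_s}{2}\|\vx-\vy\|^2.
\end{align*}
\item\label{as:var} $\E\|\nabla F_u(\vw;i_t^u)-\nabla F_u(\vw)\|^2\le\sigma_u^2$ for all $u$, $t$, and $\vw$.
\item\label{as:norm} $\E\|\nabla F_u(\vw;i_t^u)\|^2\le G^2$ for all $u$, $t$, and $\vw$.
\item\label{as:depth} The depths $d_t^u$ are i.i.d.\ and uniform on $\{1,\dots,L+1\}$.
\end{enumerate}
As in~\cite{salf}, where \ref{as:depth} is applied with the model and samples held fixed, the depths of a round are understood to be independent of that round's model and samples.

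Our convergence proof does not use \ref{as:var}. It uses \ref{as:norm} only through its consequence along the iterates,
\begin{equation}\label{eq:G}
\E\|\vg_{u,t}\|^2\le G^2\quad\text{for all $u$ and $t$},
\end{equation}
which follows by conditioning on $\tw_t$ and is the form assumed in~\cite[Assumption~4]{li}.

\smallskip
\subsubsection{Moments of the Update}
The stragglers enter the analysis only through the next lemma.

\begin{lemma}[Mean and second moment]\label{lem:moments}
Under \ref{as:depth}, the direction $\vg_t$ in \eqref{eq:sgd} satisfies
\begin{align}
\E_d[\vg_t]&=\frac1U\sum_{u=1}^U\vg_{u,t},\label{eq:mean}\\
\E_d\|\vg_t\|^2&\le\frac{1}{1-p_1}\cdot\frac1U\sum_{u=1}^U\|\vg_{u,t}\|^2.\label{eq:second}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:moments}.
\end{IEEEproof}

\smallskip
\subsubsection{Convergence Bound}
Define $\kappa\triangleq\rho_s/\rho_c$ and
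\begin{equation*}
M\triangleq\frac{G^2}{1-p_1},\qquad \Delta_t\triangleq\E\|\tw_t-\wOpt\|^2.
\end{equation*}
The second part of the following theorem is~\cite[Thm.~III.1]{salf}. The first part is the stronger statement that our proof gives.

\begin{theorem}\label{thm:main}
Run SALF with $\eta_t=\frac{2}{\rho_c(\gamma+t)}$. If $\gamma\ge3$ and \ref{as:convex}, \ref{as:depth}, and \eqref{eq:G} hold, then for every $t\ge1$,
\begin{multline}\label{eq:new}
\E[F(\tw_t)]-F(\wOpt)\\
\le\frac{\kappa}{\gamma+t-1}\max\left\{\frac{2M}{3\rho_c},\ \frac{\rho_c\gamma}{2}\Delta_1\right\}.
\end{multline}
In particular, if $\gamma=\max\{8\kappa,1\}$ and \ref{as:convex}--\ref{as:depth} hold, then
\begin{multline}\label{eq:old}
\E[F(\tw_t)]-F(\wOpt)\\
\le\frac{\kappa}{\gamma+t-1}\left(\frac{2(B+C)}{\rho_c}+\frac{\rho_c\gamma}{2}\Delta_1\right),
\end{multline}
where
\begin{equation*}
B=\sum_{u=1}^U\frac{\sigma_u^2}{U^2}+6\rho_s\Gamma,\qquad
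C=\frac{4ULG^2}{U-1}\cdot\frac{1+p_1}{1-p_1},
\end{equation*}
$\Gamma=F(\wOpt)-\frac1U\sum_u\min_{\vw}F_u(\vw)$, and $U\ge2$ so that $C$ is defined. In this part too, \eqref{eq:G} may replace \ref{as:norm}.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}
\smallskip

Since $C\ge4LM$, the noise term of \eqref{eq:new} is at least $12L$ times smaller than that of \eqref{eq:old}. Moreover, Bernoulli's inequality gives $1/p_1=(1+1/L)^U\ge1+U/L$ and $1-p_1\le U/(L+1)$, whence
\begin{equation*}
M\le\Big(1+\frac LU\Big)G^2,\qquad C\ge\frac{4L(L+1)}{U}\,G^2.
\end{equation*}
For a given $G$, depth therefore costs at most a factor of two in \eqref{eq:new} whenever there are at least as many users as layers.

\subsection{Discussion}\label{subsec:discussion}
Table~\ref{tbl:compare} lists what each proof needs. Two choices account for the difference. First, a variance calculation involves products of the weights of two users, which~\cite{salf} handles by conditioning on $|\Ul|$. Our second-moment bound contains no such products. Second, we measure progress against $\wOpt$ directly, so FedAvg itself never has to be analyzed. That analysis is the source of $\sigma_u^2$ and $\Gamma$ in \eqref{eq:old}. The factor $L$ is saved by summing over the layers before applying the gradient bound.

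\begin{table}[t]
\caption{Ingredients of the two proofs}
\label{tbl:compare}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.2\columnwidth}|p{0.39\columnwidth}|p{0.23\columnwidth}}
\hline
Step & Proof in~\cite{salf} & Present proof\\
\hline
Law of $|\Ul|$ & Binomial lemma & Only the event $\Ul=\emptyset$\\
Mean & Conditioning on $|\Ul|$ and \cite[Lem.~4]{li} & Identity \eqref{eq:weights}\\
Fluctuations & Conditioning on $|\Ul|$, three-term expansion, and \cite[Lem.~5]{li} & Convexity and \eqref{eq:weights} again\\
Convergence & Derivation of \cite[Thm.~3]{li} with its supporting lemmas & Recursion \eqref{eq:rec}, proved here\\
\hline
\end{tabular}
\end{table}

Working with \eqref{eq:G} rather than \ref{as:norm} matters for a further reason. As Nguyen \emph{et al.}~\cite{nguyen} point out, a strongly convex function cannot have bounded gradients on all of $\R^m$. Read literally, \ref{as:convex} and \ref{as:norm} are thus incompatible. Our proof makes no use of this conflict, and the next lemma shows that \eqref{eq:G} is free of it. The lemma plays no part in proving Theorem~\ref{thm:main}.

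\begin{lemma}[Finiteness of $G$]\label{lem:finite}
Let \ref{as:convex}, \ref{as:var}, and \ref{as:depth} hold, with $\Delta_1<\infty$ and $\eta_t=\frac{2}{\rho_c(\gamma+t)}$ for some $\gamma\ge3$. Then \eqref{eq:G} holds for a finite $G$, which may depend on all the problem parameters and on the initialization.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:finite}.
\end{IEEEproof}
\smallskip

Finally, the proof of \eqref{eq:new} requires neither uniform depths nor independence between users. It applies verbatim to any fixed law of $(d_t^1,\dots,d_t^U)$ that is invariant under permutations of the users, provided that $p_l$ is set to the probability that $\Ul$ is empty and that $p_1<1$. The inequality $p_l\le p_1$ then follows from $\mathcal{U}_t^1\subseteq\Ul$.

\section{Conclusions}\label{sec:conclusions}
We gave a self-contained proof of the SALF convergence theorem. Symmetry determines the mean aggregation weight, and this mean controls both moments needed by the classical SGD recursion. The resulting bound implies the original one, does not require the variance assumption, and has a milder dependence on the number of layers.

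\appendices

\section{Proof of Lemma~\ref{lem:moments}}\label{app:moments}
Fix a layer $l$. Its $U$ weights sum to one unless $\Ul$ is empty, in which case they sum to zero. By \ref{as:depth}, the latter event has probability $p_l$. Permuting the users does not change the law of the depths, so all $U$ weights have the same mean. Hence
\begin{equation}\label{eq:weights}
\E_d[a_{u,t}^l]=\frac{1-p_l}{U}.
\end{equation}
Applying \eqref{eq:weights} to \eqref{eq:sgd} proves \eqref{eq:mean}.

The weights either form a probability vector or all vanish, so convexity gives $\|\sum_u a_{u,t}^l\vg_{u,t}^l\|^2\le\sum_u a_{u,t}^l\|\vg_{u,t}^l\|^2$. Applying \eqref{eq:weights} again,
\begin{equation*}
\E_d\|\vg_t^l\|^2
\le\sum_{u=1}^U\frac{\E_d[a_{u,t}^l]}{(1-p_l)^2}\|\vg_{u,t}^l\|^2
=\sum_{u=1}^U\frac{\|\vg_{u,t}^l\|^2}{(1-p_l)U}.
\end{equation*}
Using $p_l\le p_1$ and summing over $l$ proves \eqref{eq:second}.\qed

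\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Lemma~\ref{lem:moments} and \eqref{eq:G} give $\E[\vg_t\mid\tw_t]=\nabla F(\tw_t)$ and $\E\|\vg_t\|^2\le M$. We may assume $\Delta_1<\infty$, and then every $\Delta_t$ is finite by \eqref{eq:sgd}.

The average $F$ inherits \ref{as:convex}, and $\nabla F(\wOpt)=\boldsymbol{0}$. Adding the lower bounds in \ref{as:convex} for the pairs $(\vw,\wOpt)$ and $(\wOpt,\vw)$ yields $(\vw-\wOpt)^T\nabla F(\vw)\ge\rho_c\|\vw-\wOpt\|^2$. Expanding $\|\tw_t-\wOpt-\eta_t\vg_t\|^2$, we therefore obtain
\begin{align}
\Delta_{t+1}
&=\Delta_t-2\eta_t\E\big[(\tw_t-\wOpt)^T\nabla F(\tw_t)\big]+\eta_t^2\E\|\vg_t\|^2\notag\\
&\le(1-2\rho_c\eta_t)\Delta_t+\eta_t^2\E\|\vg_t\|^2.\label{eq:rec}
\end{align}

Let $v\triangleq\max\{4M/(3\rho_c^2),\,\gamma\Delta_1\}$. We claim that $\Delta_t\le v/(\gamma+t-1)$, which is clear for $t=1$. Suppose it holds for $t$, and put $s=\gamma+t\ge4$. Since $2\rho_c\eta_t=4/s$ and $\eta_t^2M\le3v/s^2$, inequality \eqref{eq:rec} gives
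\begin{equation*}
\Delta_{t+1}\le\frac{(s-4)v}{s(s-1)}+\frac{3v}{s^2}
\le\frac{(s-4)v+3v}{s(s-1)}=\frac vs,
\end{equation*}
which proves the claim. By the upper bound in \ref{as:convex}, $\E[F(\tw_t)]-F(\wOpt)\le\frac{\rho_s}{2}\Delta_t$, and \eqref{eq:new} follows.

For \eqref{eq:old}, note that $\kappa\ge1$, so $\max\{8\kappa,1\}\ge3$. Also $\Gamma\ge0$, since $F_u(\wOpt)\ge\min_{\vw}F_u(\vw)$ for each $u$. Thus $B+C\ge C\ge4LM$, and \eqref{eq:new} implies \eqref{eq:old}.\qed

\section{Proof of Lemma~\ref{lem:finite}}\label{app:finite}
Let $\vw_u^*$ minimize $F_u$. The upper bound in \ref{as:convex}, applied to $(\vw-\nabla F_u(\vw)/\rho_s,\vw)$ and then to $(\vw,\vw_u^*)$, gives
\begin{equation*}
\|\nabla F_u(\vw)\|^2\le2\rho_s\big(F_u(\vw)-F_u(\vw_u^*)\big)\le\rho_s^2\|\vw-\vw_u^*\|^2.
\end{equation*}
Together with \ref{as:var}, this yields
\begin{align}
\E\|\vg_{u,t}\|^2&\le\sigma_u^2+2\rho_s^2\|\wOpt-\vw_u^*\|^2+2\rho_s^2\Delta_t\notag\\
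&\le b(1+\Delta_t),\label{eq:growth}
\end{align}
for a constant $b$ independent of $u$ and $t$. The derivation of \eqref{eq:rec} is valid whenever $\Delta_t$ and $\E\|\vg_t\|^2$ are finite. By \eqref{eq:second}, \eqref{eq:growth}, and induction, every $\Delta_t$ is therefore finite and
\begin{equation*}
\Delta_{t+1}\le(1-2\rho_c\eta_t)\Delta_t+\frac{b\,\eta_t^2}{1-p_1}(1+\Delta_t).
\end{equation*}
For all large $t$ we have $b\eta_t\le\rho_c(1-p_1)$. As $\rho_c\eta_t\le1$, it follows for these $t$ that
\begin{equation*}
\Delta_{t+1}\le(1-\rho_c\eta_t)\Delta_t+\rho_c\eta_t\le\max\{\Delta_t,1\}.
\end{equation*}
Hence $\sup_t\Delta_t<\infty$, and \eqref{eq:growth} gives \eqref{eq:G}.\qed

\end{document}
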